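\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{exm}{Example}
\newtheorem{asm}{Assumption}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\smin}{\underline{\sigma}}
\newcommand{\smax}{\overline{\sigma}}
\begin{document}

\title{On a short convergence proof for the stochastic column-block Bregman method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the linear convergence theorem of Bao, Jiang, Xing and Li for the stochastic column-block nonlinear Bregman method. One triangle inequality compares the random step with a Landweber step. This yields the stated rate constant, improved by a factor of at least $3/2$, whenever that constant is nonnegative. Two examples show that a misprinted step size bound and a missing expectation in the original statement have to be corrected.
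\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{parse} solutions of a nonlinear system $f(x)=0$, with $f:\mathcal{D}\subseteq\R^n\to\R^m$, are often sought through the problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathcal{D}}\varphi(x)\quad\text{s.t.}\quad f(x)=0,
\end{equation}
in which $\varphi$ is a strongly convex penalty.

For large systems it is natural to use only part of the Jacobian in each iteration. The nonlinear Kaczmarz method \cite{Wang} uses one row, and the gradient method of Jiang et al.\ \cite{Jiang} uses a random block of columns. A penalty can be included by means of Bregman iterations \cite{Yin}. For linear systems this leads to the sparse Kaczmarz method \cite{Lorenz}, whose randomized form was shown to converge linearly by Sch\"opfer and Lorenz \cite{Schopfer}. Gower et al.\ \cite{Gower} extended it to nonlinear systems.

Bao et al.\ \cite{Bao} combined column blocks with Bregman iterations in the stochastic column-block nonlinear Bregman (SCBNB) method. Their Theorem 1 gives a linear rate in expectation. The difficulty is that the step size depends on the sampled block, so the mean step need not be parallel to the gradient of $\|f\|^2$. Their proof draws on five lemmas, divides the blocks according to the sign of an inner product, and estimates the resulting sums and a quadratic term separately. A case analysis then determines the admissible parameters. The same division by sign is used for a related method in \cite{Bao2}. We know of no other proof of the theorem.

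In this paper we keep the linear and quadratic terms together as one square. The dependence of the step size on the block is then removed by a single triangle inequality, and the two terms of that inequality are exactly the two terms of the rate constant. No division of the blocks, case analysis or auxiliary lemma is needed. The other ingredients are known, and we derive them where they are used. They are the error estimate for a Landweber step, due to Hanke, Neubauer and Scherzer \cite{Hanke}, the one-step inequality of mirror descent \cite{Beck}, and the bounds on the step size from \cite{Bao}, where the step size is also compared with its least possible value. Comparing a random block update with a full update is a familiar device; see Combettes and Pesquet \cite{Combettes}.

We write $\|\cdot\|$ for the Euclidean norm, $\nabla f(x)$ for the Jacobian, and $P_\xi=I_{:,\xi}I_{:,\xi}^T$ for the orthogonal projection onto the coordinates in $\xi$. The symbol $\E_k$ denotes expectation conditional on the first $k$ iterations.

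Section \ref{sec2} states the theorem and compares it with the statement in \cite{Bao}. Section \ref{sec3} gives the two examples, and Section \ref{sec4} concludes. The whole proof is in the Appendix.

\section{Convergence of the stochastic column-block nonlinear Bregman method}\label{sec2}

We begin with the notions that appear in the theorem. Throughout, $\varphi:\R^n\to\R$ is convex.

\begin{defin}\label{def:D}
For a subgradient $x^*\in\partial\varphi(x)$, the Bregman distance is
\[
D_\varphi^{x^*}(x,y)=\varphi(y)-\varphi(x)-\langle x^*,y-x\rangle .
\]
The function $\varphi$ is $\gamma$-strongly convex if the first of the inequalities
\[
\tfrac{\gamma}{2}\|x-y\|^2\le D_\varphi^{x^*}(x,y)\le\tfrac{M}{2}\|x-y\|^2
\]
always holds, and $M$-smooth if the second always holds.
\end{defin}

For strongly convex $\varphi$, the point $x=\nabla\varphi^*(x^*)$ is the maximizer of $\langle x^*,\cdot\rangle-\varphi$, so $x^*\in\partial\varphi(x)$.

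Let $J_1,\dots,J_\tau\subseteq\{1,\dots,n\}$ be blocks such that every index lies in the same number $\nu\ge1$ of them, and put $p=\nu/\tau$. This covers partitions, for which the computation in \cite{Bao} is written, and the family of all $q$-element subsets used in \cite{Jiang}. Algorithm \ref{alg} recalls the SCBNB method. If $d_k=0$, the iterate is left unchanged.

\begin{algorithm}[H]
\caption{The SCBNB method of \cite{Bao}}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} $\delta>0$, $\gamma>0$, $x_0^*\in\R^n$, $x_0=\nabla\varphi^*(x_0^*)$
\FOR{$k=0,1,\dots$}
\STATE Draw $\xi_k$ uniformly from $J_1,\dots,J_\tau$
\STATE $d_k=P_{\xi_k}\nabla f(x_k)^Tf(x_k)$
\STATE $x_{k+1}^*=x_k^*-\gamma\delta\,\dfrac{\|d_k\|^2}{\|\nabla f(x_k)d_k\|^2}\,d_k$
\STATE $x_{k+1}=\nabla\varphi^*(x_{k+1}^*)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{asm}\label{asm}
i) The map $f$ is differentiable on $\mathcal{D}$, which contains the iterates and a solution $\hat{x}$ of \eqref{eq:problem}.

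ii) The tangential cone condition holds with $0<\eta<1$: for $x,y\in\mathcal{D}$,
\[
\|f(x)-f(y)-\nabla f(x)(x-y)\|\le\eta\|f(x)-f(y)\|.
\]

iii) There are $0<\smin\le\smax$ with $\smin\|v\|\le\|\nabla f(x)v\|\le\smax\|v\|$ for all $x\in\mathcal{D}$ and $v\in\R^n$.
\end{asm}

Write $D_k=D_\varphi^{x_k^*}(x_k,\hat{x})$ and $\kappa=\smax^2/\smin^2$, and set
\[
\alpha=\frac{\delta(2-2\eta-\delta)}{2\kappa(1+\eta)^2},\qquad
\beta=\frac{\delta(\kappa-1)}{1-\eta},\qquad \rho=\alpha-\beta .
\]
After common factors are cancelled, the rate constant of \cite[Theorem 1]{Bao} is exactly
\[
c=\frac{\gamma\rho}{M\tau}.
\]

\begin{thm}\label{thm}
Let Assumption \ref{asm} hold, and let $\varphi$ be $\gamma$-strongly convex and $M$-smooth. Take any $\delta>0$ for which $c\ge0$, that is,
\begin{equation}\label{eq:range}
0<\delta\le\Delta:=2(1-\eta)-\frac{2\kappa(\kappa-1)(1+\eta)^2}{1-\eta}.
\end{equation}
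Then $\tilde{c}=\gamma p\rho(2-\rho)/M$ satisfies $\frac32c\le\tilde{c}<1$, and for all $k\ge0$ the iterates of Algorithm \ref{alg} obey
\begin{equation}\label{eq:rate}
\E[D_k]\le(1-\tilde{c})^kD_0\le(1-c)^kD_0 .
\end{equation}
If $x_0^*=x_0=0$ and $\varphi$ is normalized by $\varphi(0)=0$, then also
\begin{equation}\label{eq:error}
\E\|x_k-\hat{x}\|^2\le\frac{2}{\gamma}(1-c)^k\varphi(\hat{x}).
\end{equation}
\end{thm}

\begin{rem}[The setting]
Assumption \ref{asm} spells out what is used in \cite{Bao}. The iterates must lie in $\mathcal{D}$ for the algorithm to be defined, and a componentwise cone condition implies ii). In \cite{Bao}, $\nabla f$ is continuous and has full column rank at $\hat{x}$, and its nonzero singular values lie in $[\smin,\smax]$ with $\smin>0$. Its rank is therefore locally constant, which gives iii) when $\mathcal{D}$ is connected. For any $\mathcal{D}$, we use the lower bound in iii) only for $t\le\kappa$ in \eqref{eq:step} and for the left inequality in \eqref{eq:res}. The proof in \cite{Bao} relies on the same two inequalities. It also takes $\varphi(0)=0$, when it sets $D_0=\varphi(\hat{x})$.
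\end{rem}

\begin{rem}[The parameters]\label{rem:param}
With $a=\smin^4$ and $b=\smin^2\smax^2-\smax^4$, the conditions on $a$, $b$ and $\eta$ in \cite{Bao} say that $\sqrt{a}\,(1-\eta)>\sqrt{|b|}\,(1+\eta)$, which is just $\Delta>0$. The step size bound derived in \cite[Remark 2]{Bao} is
\[
Q=2\left(\frac{\smin^4}{\smax^4}(1-\eta)-\frac{(\smax^2-\smin^2)(1+\eta)^2}{\smax^2(1-\eta)}\right)=\frac{\Delta}{\kappa^2},
\]
so \eqref{eq:range} contains the range $0<\delta\le Q$. In the statement of \cite[Theorem 1]{Bao}, the denominator $\smax^4$ of $Q$ is printed as $\smax^2$. Theorem \ref{thm} covers that range too, except where $c<0$. There the asserted bound does not decay, and Example \ref{ex1} shows that it can be false.

We also note that the coefficient of $\delta^2$ obtained by the estimates in \cite{Bao} is $\kappa^2$ times the one in the stated constant $c$. Theorem \ref{thm} establishes the stated, stronger constant.
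\end{rem}

\begin{rem}[The expectation]
In \cite{Bao}, \eqref{eq:error} is printed without $\E$. Example \ref{ex2} shows that this version can fail. For $c>0$ it does hold almost surely for all large $k$. Indeed, $\tilde{c}>c$ and \eqref{eq:rate} give $\E\sum_k(1-c)^{-k}D_k<\infty$, so $(1-c)^{-k}\|x_k-\hat{x}\|^2\to0$ almost surely. Moreover $\varphi(\hat{x})>0$, except in the trivial case $\hat{x}=x_0$.
\end{rem}

\begin{rem}[The sparse penalty]
The proof uses smoothness only through $\gamma\le M$ and $D_k\le\frac{M}{2}\|x_k-\hat{x}\|^2$. It therefore applies to the nonsmooth penalty $\varphi(x)=\lambda\|x\|_1+\frac12\|x\|^2$, with $\gamma=1$ and $M=1+4\lambda/\mu$, where $\mu$ is the least modulus of a nonzero entry of $\hat{x}\neq0$. To see this, write $x^*=x+\lambda s$ with $s\in\partial\|x\|_1$, so that
\[
D_\varphi^{x^*}(x,\hat{x})=\tfrac12\|x-\hat{x}\|^2+\lambda\sum_i(|\hat{x}_i|-s_i\hat{x}_i).
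\]
A nonzero summand has $\hat{x}_i\ne0$ and $x_i\hat{x}_i\le0$, so it is at most $2|\hat{x}_i|\le2|x_i-\hat{x}_i|^2/\mu$. Error bounds of this kind appear in \cite{Schopfer}. This supplies the constant $M$ needed in \cite[Remark 1]{Bao}.
\end{rem}

\section{Numerical examples}\label{sec3}

The following examples, which can be checked by hand, show that the two corrections above are necessary. Take $m=n=\tau=3$ with one column per block, $x_0^*=x_0=0$, $\hat{x}=(1,1,0)^T$ and $f(x)=G(x-\hat{x})$, where
\[
G^TG=\begin{pmatrix}10&1&0\\1&10&0\\0&0&10\end{pmatrix}.
\]
Let $\varphi(x)=\frac12x^T\mathrm{diag}(1,1,3)\,x$ and $\eta=0.01$. Then $\gamma=1$, $M=3$, $\smin^2=9$, $\smax^2=11$, $D_0=1$ and $\Delta\approx1.42$. The misprinted value of $Q$ exceeds $14$.

The third coordinate of the iterates stays zero. Each step is a relaxed exact minimization of $\|f\|^2$ along one coordinate, so for $0<\delta<2$ the iterates stay in the ellipsoid $\mathcal{D}=\{x:\|f(x)\|\le\|f(0)\|\}$. Thus all printed hypotheses of \cite[Theorem 1]{Bao} hold for these $\delta$.

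\begin{exm}\label{ex1}
The bound $\E[D_k]\le(1-c)^kD_0$ can fail when $c<0$.
\end{exm}
Let $\delta=1.9$. Then $x_1$ is $(2.09,0,0)^T$, $(0,2.09,0)^T$ or $0$ with equal probability, so $\E[D_1]=1.0627$. On the other hand, $\alpha>0$ and $\beta<1/2$, so $1-c=1-\rho/9<1.06$.

\begin{exm}\label{ex2}
The expectation in \eqref{eq:error} cannot be omitted.
\end{exm}
Let $\delta=1/2$, so that $c>0$. With probability $3^{-k}$, the first $k$ iterations all draw the first column, and then $\|x_k-\hat{x}\|^2\ge1$. The right side of \eqref{eq:error}, however, tends to zero.

\section{Conclusion}\label{sec4}

On the sampled block, an SCBNB step is a Landweber step plus a perturbation caused by the step size. Relative to the current error, the first gains $\alpha$ and the second costs at most $\beta$. This proves the convergence theorem of \cite{Bao}, with its two necessary corrections, and improves the constant. As in \cite{Bao}, the result requires $\kappa(\kappa-1)<1$, so it does not explain the behavior of the method on ill-conditioned systems.

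\appendix[Proof of Theorem \ref{thm}]

Since $\alpha\ge\beta\ge0$, we have $2-2\eta-\delta\ge0$ and $0\le\rho\le\alpha\le\delta(2-\delta)/2\le1/2$. With $1/\tau\le p\le1$ and $\gamma\le M$, this gives $\frac32c\le\tilde{c}<1$.

Scaling $f$ changes neither the iterates nor $\eta$ and $\kappa$, so we may assume $\smax=1$. Fix $k$ and put $e=x_k-\hat{x}$, $r=f(x_k)$, $G=\nabla f(x_k)$, $g=G^Tr$ and $P=P_{\xi_k}$. The update is $x_{k+1}^*=x_k^*-\gamma u$, where
\begin{equation}\label{eq:step}
u=\delta tPg,\qquad t=\frac{\|Pg\|^2}{\|GPg\|^2}\in[1,\kappa],
\end{equation}
and we take $t=1$ if $Pg=0$.

\emph{The Landweber step.} The cone condition reads $\|r-Ge\|\le\eta\|r\|$. Hence $\langle g,e\rangle=\langle r,Ge\rangle\ge(1-\eta)\|r\|^2$ and, by Assumption \ref{asm} iii),
\begin{equation}\label{eq:res}
\frac{\|e\|}{\sqrt{\kappa}\,(1+\eta)}\le\|r\|\le\frac{\|e\|}{1-\eta}.
\end{equation}
As $\|g\|\le\|r\|$, it follows that
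\begin{align}
\|e-\delta g\|^2&\le\|e\|^2-\delta(2-2\eta-\delta)\|r\|^2\notag\\
&\le(1-2\alpha)\|e\|^2\le(1-\alpha)^2\|e\|^2.\label{eq:land}
\end{align}

\emph{The triangle inequality.} Write
\[
Pe-u=P(e-\delta g)-\delta(t-1)Pg .
\]
Every fixed vector $v$ satisfies $\E_k\|Pv\|^2=p\|v\|^2$. So the triangle inequality for the norm $(\E_k\|\cdot\|^2)^{1/2}$, together with \eqref{eq:step}--\eqref{eq:land}, gives
\begin{align}
\bigl(\E_k\|Pe-u\|^2\bigr)^{1/2}
&\le\sqrt{p}\,\bigl(\|e-\delta g\|+\delta(\kappa-1)\|g\|\bigr)\notag\\
&\le\sqrt{p}\,(1-\alpha+\beta)\|e\|.\label{eq:tri}
\end{align}

\emph{The Bregman distance.} Let $w=x_{k+1}-x_k$. We use in turn the definition of $D_\varphi$, strong convexity, $\|u+w\|^2\ge0$ and $u=Pu$:
\begin{align*}
D_{k+1}-D_k&=-\gamma\langle u,e+w\rangle-D_\varphi^{x_k^*}(x_k,x_{k+1})\\
&\le-\gamma\langle u,e+w\rangle-\tfrac{\gamma}{2}\|w\|^2\\
&\le-\gamma\langle u,e\rangle+\tfrac{\gamma}{2}\|u\|^2\\
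&=\tfrac{\gamma}{2}\bigl(\|Pe-u\|^2-\|Pe\|^2\bigr).
\end{align*}
By \eqref{eq:tri} and $D_k\le\frac{M}{2}\|e\|^2$,
\[
\E_k[D_{k+1}]\le D_k-\tfrac{\gamma p}{2}\rho(2-\rho)\|e\|^2\le(1-\tilde{c})D_k .
\]
Taking expectations and iterating proves \eqref{eq:rate}. Finally, $\frac{\gamma}{2}\|x_k-\hat{x}\|^2\le D_k$, and $D_0=\varphi(\hat{x})-\varphi(0)$ when $x_0^*=x_0=0$. This proves \eqref{eq:error}.\qed

\end{document}
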